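# SHARP NON-ASYMPTOTIC BOUNDS FOR APPROXIMATIONS OF LAWLEY–HOTELLING AND BARTLETT–NANDA–PILLAI STATISTICS, UNIFORM IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the null distributions of the Lawley–Hotelling and Bartlett–Nanda–Pillai statistics in the Gaussian linear model with dimension $p$, with $q$ hypothesis and $n\ge p$ error degrees of freedom. Put $\ell=n-p-1$ for the first statistic and $\ell=n+q$ for the second, and let $\ell\ge12$. We bound the total variation error of the normal approximation, with numerical constants, for all such $p,q,n$. This removes the logarithm from the bounds of Lipatiev and Ulyanov and allows $q$ to grow. We then show that an explicit three-moment Pearson law, of $F$ or beta type, has total variation error at most $C\ell^{-2}$ with an absolute constant $C$. The order $\ell^{-2}$ is exact whenever $p,q\ge2$ and $\ell$ exceeds an absolute constant. For the second statistic these two claims assume $p,q\le\ell/2$, which a reflection always achieves.

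*2020 Mathematics Subject Classification.* Primary 62E17; Secondary 62H10.

*Key words and phrases.* MANOVA, error bounds, Pearson curves, Stein's method, high dimensional data.

## 1. Introduction

The trace tests of multivariate analysis of variance are usually calibrated by an approximate null distribution. A chi-square law is used when the dimension is small and a normal law when it is comparable with the sample size. Each is justified in its own asymptotic regime, and a given data set need not belong to either.

In this paper we give error bounds for the Lawley–Hotelling (LH) and Bartlett–Nanda–Pillai (BNP) statistics, under the Gaussian null hypothesis, that do not depend on a choice of regime. For the normal approximation we improve the theorems of Lipatiev and Ulyanov [1] in the rate, the metric and the range of parameters. We also show that one Pearson law is accurate in small and large dimensions alike. In the setting of [1] its error has order $n^{-2}$, whereas the bound in [1] has order $n^{-1/2}\ln n$.

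The main results, Theorems 1 and 2, are stated in Section 2, together with Theorem 3, on which Theorem 2 rests. Section 3 collects the lemmas and Section 4 gives the proofs.

## 2. Main results

Consider the model $X=Q\mathbb B+\mathcal E$, where the rows of $\mathcal E$ are independent $N_p(0,\Sigma)$ vectors, and a linear hypothesis of rank $q$ on $\mathbb B$. Throughout, the hypothesis is true. The hypothesis and error matrices $S_h\sim W_p(q,\Sigma)$ and $S_e\sim W_p(n,\Sigma)$ are then independent. The two statistics are

$$T_0^2=n\operatorname{tr}S_hS_e^{-1},\qquad V_{BNP}=(n+q)\operatorname{tr}S_h(S_h+S_e)^{-1}.$$

For fixed $p$ and $q$, error bounds of order $n^{-2}$ for chi-square expansions were obtained in [2] and [3]. For fixed $q$ and $p/n$ tending to a limit in $(0,1)$, put $m=n-p+q$, $r=p/m$ and

$$T_{LH}=\sqrt p\Big\{\frac{m}{np}T_0^2-q\Big\},\qquad T_{BNP}=\sqrt p\,(1+r)\Big\{\frac1pV_{BNP}-q\Big\}.$$

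Wakaki, Fujikoshi and Ulyanov [4] derived Edgeworth expansions for these variables with an asymptotic remainder $O(p^{-3/2})$. Lipatiev and Ulyanov [1] proved that, after division by $\sqrt{2q(1+r)}$, both are within $K(r,q)\ln m/\sqrt m$ of the standard normal law in Kolmogorov distance, provided $m>M(r,q)$.

When $q$ also grows, the statistics are linear statistics of a large Jacobi ensemble, whose Gaussian fluctuations are studied in [5]. Rates are known for the unitary Jacobi ensemble with fixed exponents [6] and for $\beta$-ensembles with a fixed potential on the line [7], [8]. These are not uniform in $(p,q,n)$. Fitting an $F$ or beta law by moments goes back at least to Pillai and Samson [9]; see also [10], [11]. We know of no error bound for such fits that is uniform in $p$ and $q$.

We treat the two statistics together, with the following notation.

| case | $\ell$ | $\theta$ | $S$ | $p_*$ | $q_*$ |
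|---|---|---|---|---|---|
| LH | $n-p-1$ | $1/\ell$ | $\ell T_0^2/n$ | $\min(p,\ell)$ | $\min(q,\ell)$ |
| BNP | $n+q$ | $-1/\ell$ | $V_{BNP}$ | $\min(p,\ell-p)$ | $\min(q,\ell-q)$ |

**We always assume $n\ge p$ and $\ell\ge12$.** Put $\varepsilon=(p_*q_*)^{-1/2}$ and

$$\mu=pq,\qquad v=\mu(1+\theta p)(1+\theta q),\qquad b=(1+2\theta p)(1+2\theta q),$$

$$g=\frac{v}{(1+\theta)(1-2\theta)},\qquad c=\frac{b}{(1+2\theta)(1-4\theta)},\qquad \sigma^2=2g,\qquad \kappa=\frac{4c}{\sigma}.\tag{1}$$

By Lemma 1 below, $\mu$, $\sigma^2$ and $\kappa$ are the mean, variance and skewness of $S$. Let $\hat S=(S-\mu)/\sigma$. We write $d_{TV}$ for the largest difference of the probabilities of a Borel set. The letter $C$, the symbol $O(\cdot)$ and the relation $\asymp$ refer to absolute constants.

**Theorem 1.** *One has*

$$d_{TV}\big(\hat S,N(0,1)\big)\le\frac{|\kappa|}{2}+\frac4\ell .$$

*The right side is at most $14\varepsilon$ in the LH case and at most $4\varepsilon$ in the BNP case.*

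In the normalization of [1] this gives the following.

**Corollary 1.** *If $m\ge2q+12$, then*

$$d_{TV}\Big(\frac{T_{LH}}{\sqrt{2q(1+r)}},N(0,1)\Big)\le\frac{20}{\sqrt{q\min(p,m)}}+\frac{(q+1)\sqrt q}{\sqrt{\pi m}}+\frac{4(q+2)}{m},$$

$$d_{TV}\Big(\frac{T_{BNP}}{\sqrt{2q(1+r)}},N(0,1)\Big)\le\frac{4}{\sqrt{q\min(p,m)}}+\frac{q+1}{m+p}.$$

Both bounds are at most $K(r,q)/\sqrt m$ with an explicit $K$, so they imply Theorems 1 and 2 of [1] without the logarithm.

The remaining results use the condition

$$\mathbf R:\quad\text{in the BNP case, } p\le\ell/2\ \text{ and }\ q\le\ell/2 .$$

This loses nothing. If $p>\ell/2$, then $\ell q-S$ is distributed as the BNP statistic with parameters $(\ell-p,q,\ell)$, which satisfy R. The case $q>\ell/2$ is symmetric (see Section 3). Put

$$a_1=\frac{(p-1)(q-1)}{(1+\theta)(1+2\theta)},\qquad a_2=\frac{(p+2)(q+2)}{(1-2\theta)(1-4\theta)},\qquad A=\frac{2a_1+a_2}{3},$$

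$$\alpha=1-\frac{2\theta^2a_1a_2}{A},\qquad\gamma=\frac{\theta(a_2-a_1)}{3A},\qquad\tau(x)=\alpha x+\gamma x^2 .\tag{2}$$

Lemma 2 shows that $\tau(\mu)>0$. Let $I$ be the component of $\{\tau>0\}$ containing $\mu$. Let $\mathcal P_\tau$ be the Pearson law on $I$ with density

$$\rho_\tau(x)\propto\frac1{\tau(x)}\exp\Big(-\int_\mu^x\frac{t-\mu}{2\tau(t)}\,dt\Big).\tag{3}$$

It has the same first three moments as $S$, and it is one of the familiar laws.

- In the LH case with $\alpha>0$, it is the law of $(\alpha/\gamma)\chi^2_{\mu/\alpha}/\chi^2_{2+1/\gamma}$, with independent chi-square variables. It is a shifted and scaled $F$ law if $\alpha<0$, and an inverse gamma law if $\alpha=0$.
- In the BNP case under R, it is the law of $\alpha/|\gamma|$ times a $\mathrm{Beta}\big(\frac{\mu}{2\alpha},\frac1{2|\gamma|}-\frac{\mu}{2\alpha}\big)$ variable.

**Theorem 2.** *Assume R. If $\min(p,q)=1$, then $S$ has the law $\mathcal P_\tau$. There are absolute constants $C$ and $\ell_0$ such that, for all $p,q\ge2$,*

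$$d_{TV}(S,\mathcal P_\tau)\le\frac{C}{\ell^2},\qquad\text{and}\qquad d_{TV}(S,\mathcal P_\tau)\ge\frac1{C\ell^2}\quad\text{if }\ell\ge\ell_0 .$$

Thus the error has order $n^{-2}$ for fixed $p,q\geq 2$, in the setting of [1] and [4] with $q\geq2$, and when $p,q,\ell$ all grow proportionally. The constants can be traced through the proof, but we have not evaluated them numerically.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $He_j$ be the Hermite polynomials.

**Corollary 2.** *Assume R. For every Borel set $\mathcal B$,*

$$\Big|\mathbf P(\hat S\in\mathcal B)-\int_{\mathcal B}\Big[1+\frac\kappa6He_3+\Big(\frac{\kappa^2}{16}+\frac\gamma2\Big)He_4+\frac{\kappa^2}{72}He_6\Big]\phi\,du\Big|\le C(\varepsilon^3+\ell^{-2}).$$

*In particular,*

$$\sup_z|\mathbf P(\hat S<z)-\Phi(z)|=\frac{|\kappa|}{6\sqrt{2\pi}}+O(\varepsilon^2).$$

In the setting of [4] the remainder is $O(p^{-3/2})$, as there, but it is now non-asymptotic and uniform in $q$ and $r$. By Lemma 3(a), the order $\varepsilon$ in Theorem 1 is exact as $\varepsilon\to0$ in the LH case. It is also exact in the BNP case when $p/\ell$ and $q/\ell$ stay away from $1/2$.

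To state the key estimate, let $q\le p$. Let $y_1,\dots,y_q$ be $\ell$ times the non-zero eigenvalues of $S_hS_e^{-1}$ (LH) or of $S_h(S_h+S_e)^{-1}$ (BNP). Then $S=\sum y_i$. Put

$$w_i=y_i(1+\theta y_i),\qquad Y=\sum_iw_i,\qquad R=Y-\tau(S).$$

We write $F\prec a$ if for every $k\ge1$ there are $C_k$ and $\ell_k$, depending on $k$ only, such that $\|F\|_k\le C_ka$ whenever $\ell\ge\ell_k$. Here $\|\cdot\|_k$ is the $L^k$ norm. By Hölder's inequality such relations can be multiplied.

**Theorem 3.** *Assume R and $2\le q\le p$. Then*

$$\mathbf E[R\mid S]\prec\theta^2\sigma^2,\tag{4}$$

*and, for $\ell$ larger than an absolute constant,*

$$\mathbf E[R\,(S-\mu)^2]\ge\theta^2\sigma^4/C.\tag{5}$$

Theorem 1 applies Stein's method for eigenfunctions of a diffusion operator, due to Meckes [12] and Ledoux [13]; see [14] for Pearson targets. Integration by parts in the density of the roots is the loop equation technique of Johansson [15]. For Theorem 2, that approach would estimate $R$ itself and give only the order $|\theta|$. The second factor $\theta$ in (4) comes from integrating by parts along the level sets of $S$.

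## 3. Lemmas

We use the standard distribution theory of the roots ([16], Section 10.4; see also [4], Lemma 1). The law of $S$ depends only on $(p,q,\ell)$ and is symmetric in $p$ and $q$, so from now on $q\le p$.

Let $B\sim W_q(p,I_q)$ and $W\sim W_q(m,I_q)$ be independent. The $y_i$ are distributed as the eigenvalues of $\ell BW^{-1}$ (LH) or $\ell B(B+W)^{-1}$ (BNP). Exchanging $B$ and $W$ gives the reflection mentioned after condition R. In both cases the joint density is

$$\rho(y)\propto\prod_iy_i^{(p-q-1)/2}(1+\theta y_i)^{-(1/\theta+p+q+1)/2}\prod_{i<j}|y_i-y_j|\tag{6}$$

on the set where all $y_i>0$ and $1+\theta y_i>0$. It follows that $\mathbf ES^k<\infty$ for $0\le k<\ell/2+1$.

For symmetric functions of $y$ define

$$\Gamma(F,G)=\sum_iw_i\,\partial_iF\,\partial_iG,\qquad\Gamma(F)=\Gamma(F,F),\qquad\mathcal LF=-\frac2\rho\sum_i\partial_i(\rho w_i\partial_iF).$$

Thus $Y=\Gamma(S)$. Differentiating (6), we get

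$$\mathcal LF=\sum_i\Big[\big((1+2\theta(q-1))y_i-(p-q+1)\big)\partial_iF-2w_i\partial_i^2F\Big]-2\sum_{i<j}\frac{w_i\partial_iF-w_j\partial_jF}{y_i-y_j}.\tag{7}$$

The function $\rho w_i$ vanishes at the finite ends of the range of $y_i$, and $\rho$ is locally Lipschitz across the diagonals. Hence

$$\mathbf E[G\,\mathcal LF]=2\,\mathbf E\,\Gamma(F,G).\tag{8}$$

We use (8) for a polynomial $F$, with $G$ a polynomial, possibly multiplied by a bounded Lipschitz function of $S$. A cutoff at infinity justifies it when the moments involved are finite. For $\ell\ge12$ this covers total degree four. Higher degrees are used only for large $\ell$.

Put

$$U=S-\mu,\qquad D=Y-g-cU,\qquad H=U^2-4cU-2g,\qquad g_1=g+2c^2 .$$

**Lemma 1.** *The mean, variance and skewness of $S$ are $\mu$, $\sigma^2$ and $\kappa$. The variables $D$ and $H$ are orthogonal to $1$ and $U$, and*

$$\mathcal LS=U,\qquad\mathcal LD=2(1-\theta)D-2\theta^2H,\qquad\mathcal LH=2H-4D,\tag{9}$$

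$$\|D\|_2\le|\theta|\,\|H\|_2,\qquad|\mathbf EH^2-8gg_1|\le6|\theta|\,\mathbf EH^2.\tag{10}$$

*Proof of Lemma 1.* Let $s_j=\sum y_i^j$. Formula (7) gives $\mathcal LS=S-pq$ and

$$\mathcal Ls_2=2\big[(1-\theta)s_2-\theta S^2-(p+q+1)S\big].$$

Since $Y=S+\theta s_2$, it follows that

$$\mathcal LY=2(1-\theta)Y-2v-bU-2\theta^2U^2.\tag{11}$$

By (8) with $F=S$,

$$\mathbf E[Uf(S)]=2\,\mathbf E[Yf'(S)].\tag{12}$$

Hence $\mathbf EU=0$, $\mathbf EU^2=2\mathbf EY$ and $\mathbf EU^3=4\mathbf E[UY]$. Taking expectations in (11) gives $(1-\theta-2\theta^2)\mathbf EY=v$, so $\mathbf EY=g$. Now multiply (11) by $U$ and use $\mathbf E[U\mathcal LY]=\mathbf E[UY]$. This gives $(1-2\theta-8\theta^2)\mathbf E[UY]=b\sigma^2$, so $\mathbf E[UY]=c\sigma^2$. The moments and the orthogonality follow.

By (11) and $\mathcal LU^2=2U^2-4Y$, the last two identities in (9) hold up to affine functions of $U$. These functions vanish, because both sides are orthogonal to $1$ and $U$.

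The symmetry $\mathbf E[H\mathcal LD]=\mathbf E[D\mathcal LH]$ reads $2\mathbf ED^2=\theta\mathbf E[DH]+\theta^2\mathbf EH^2$. With the Cauchy–Schwarz inequality this gives the first bound in (10). Finally, (12) with $f=UH$ yields

$$\mathbf EH^2=\mathbf E[U^2H]=2\mathbf E[Y(3H+4cU+4g)]=6\mathbf E[DH]+8gg_1,$$

which gives the second bound. □

Put $\omega=2\theta^2a_1a_2/A^2$, so that $1-\alpha=\omega A$.

**Lemma 2.** *One has $|\gamma|\le|\theta|$ and*

$$\tau(S)=g+cU+\gamma H,\qquad R=D-\gamma H,\qquad\mathcal LR=(2-2\theta+4\gamma)R-\omega H.\tag{13}$$

*Proof of Lemma 2.* For real $t$ write $g+cU+tH=\delta_t+\alpha_tS+tS^2$. The coefficients

$$\alpha_t=(1-4t)c-2t\mu,\qquad\delta_t=(1-2t)g-(1-4t)c\mu+t\mu^2$$

are affine in $t$. Substituting (1), we find

$$1-\alpha_\theta=2\theta(1+\theta)a_1,\qquad\delta_\theta=\theta\mu a_1,$$
$$1-\alpha_{-\theta/2}=-\theta(1-2\theta)a_2,\qquad\delta_{-\theta/2}=-\theta\mu a_2/2 .$$

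The number $\gamma$ is the mean of $\theta$ and $-\theta/2$ with weights $a_2/(3A)$ and $2a_1/(3A)$. Hence $|\gamma|\le|\theta|$, $\delta_\gamma=0$ and $\alpha_\gamma=\alpha$, which proves the first two identities. The third follows from (9), because $2(\theta-\gamma)(\theta+2\gamma)=\omega$. □

In particular $\tau(\mu)=g(1-2\gamma)>0$, and $R$ is orthogonal to $1$ and $U$. In the variable $u=(x-\mu)/\sigma$,

$$\tau(x)/g=\tau_0(u):=1+\tfrac12\kappa u+2\gamma(u^2-\kappa u-1).\tag{14}$$

**Lemma 3.** *(a) In the LH case, $2\varepsilon\le|\kappa|\le20\varepsilon$ and $1/\ell\le\varepsilon$. In the BNP case, $2|b|\varepsilon\le|\kappa|\le4\varepsilon$ and $1/\ell\le\varepsilon/2$.*

*(b) Under R,*

$$\sigma^2\asymp\mu(1+p/\ell)(1+q/\ell),\qquad|c|\le C\sigma,\qquad A=(\mu+2)(1+O(\theta)),$$
$$|\gamma|\le C\varepsilon^2,\qquad0\le1-\alpha\le C\theta^2\mu,\qquad|1-\alpha^2|\le C\theta^2\sigma^2 .$$

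*If $q\ge2$, then $\omega\asymp\theta^2$.*

*(c) In the LH case $\gamma>0$. In the BNP case under R, $\gamma<0<\alpha$.*

*Proof of Lemma 3.* (a) We have

$$\kappa^2=\frac{8b^2}{v}\cdot\frac{1-\theta-2\theta^2}{(1-2\theta-8\theta^2)^2},$$

and the last factor lies in $[1/2,2]$ for $|\theta|\le1/12$. Also $b^2/v=\beta(p)\beta(q)$, where

$$\beta(x)=\frac{(1+2\theta x)^2}{x(1+\theta x)}=\frac1x-\frac{\theta}{1+\theta x}+4\theta .$$

In the LH case $1/p_*\le\beta(p)\le5/p_*$. In the BNP case $(1+2\theta p)^2/p_*\le\beta(p)\le1/p_*$. The same holds for $q$, and (a) follows.

(b) The estimate of $\sigma^2$ follows from (1), and that of $c$ from (a). Next,

$$2(p-1)(q-1)+(p+2)(q+2)=3\mu+6,\qquad a_2-a_1=3(p+q+1)+O(\theta\mu).$$

This gives the estimate of $A$, and $|\gamma|\le C|\theta|(1/q+|\theta|)\le C\varepsilon^2$. Since $a_1,a_2\le3A$, we have $\omega\le C\theta^2$, and so $1-\alpha\le C\theta^2\mu$. Then $|1-\alpha^2|\le C\theta^2\mu(1+\theta^2\mu)\le C\theta^2\sigma^2$. If $q\ge2$, then $a_1\asymp a_2\asymp A$.

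(c) In both cases $a_1<a_2$. For BNP this follows from $(x-1)/(x+2)\le(\ell-2)/(\ell+4)$ for $1\le x\le\ell/2$. In that case also $1-\alpha\le2\theta^2a_2\le(\ell+4)/(2\ell+4)<1$. □

Formula (3) defines a law $\mathcal P_\tau$ for any polynomial $\tau$ of degree at most two with $\tau(\mu)>0$. Indeed, the integral in (3) diverges at both ends of $I$. Therefore

$$(2\tau\rho_\tau)'=-(x-\mu)\rho_\tau,\qquad\tau\rho_\tau\to0\ \text{ at both ends of }I,\tag{15}$$

and $\rho_\tau$ is integrable with mean $\mu$. The choice $\tau\equiv g$ gives $N(\mu,\sigma^2)$.

For $\tau$ from (2), both $S$ and $\mathcal P_\tau$ satisfy $\mathbf E[Uf]=2\mathbf E[\tau f']$ for $f=1,U,U^2$, because $R$ is orthogonal to $1$ and $U$. These equations determine the first three moments, which therefore agree.

**Lemma 4.** *Let $\tau$ be any polynomial of degree at most two with $\tau(\mu)>0$. Let $J=[x_-,x_+]\subset I$ with $x_-<\mu<x_+$. Define $\delta(x)=0$ on $J$, $\delta(x)=(x-\mu)/(x_+-\mu)$ for $x>x_+$, and $\delta(x)=(x-\mu)/(x_--\mu)$ for $x<x_-$. Then*

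$$d_{TV}(S,\mathcal P_\tau)\le\mathbf E\Big[\frac{|\mathbf E[Y\mid S]-\tau(S)|}{\tau(S)};\,S\in J\Big]+2\,\mathbf E\,\delta(S).$$

*Proof of Lemma 4.* Let $h$ be the indicator of a Borel set and $\bar h=\int h\,d\mathcal P_\tau$. On $I$ put

$$f(x)=\frac1{2\tau(x)\rho_\tau(x)}\int_{\inf I}^x(h-\bar h)\rho_\tau .$$

Then $2\tau f'-(x-\mu)f=h-\bar h$ almost everywhere.

For $x\ge\mu$, (15) gives

$$2\tau(x)\rho_\tau(x)=\int_x^{\sup I}(t-\mu)\rho_\tau(t)\,dt\ge(x-\mu)\mathcal P_\tau((x,\infty)).$$

Hence $(x-\mu)f=\lambda(\bar h-h_x)$, where $\lambda\in[0,1]$ and $h_x\in[0,1]$ is the conditional mean of $h$ on $(x,\infty)$. It follows that $|(x-\mu)f|\le1$ and $|2\tau f'|=|h-(1-\lambda)\bar h-\lambda h_x|\le1$. The case $x<\mu$ is symmetric.

Let $\tilde f$ be the continuous function that equals $f$ on $J$ and is constant on each side of $J$. Applying (12) to $\tilde f$, we get

$$\mathbf E[h(S)-\bar h;\,S\in J]=2\mathbf E[(\tau(S)-Y)f'(S);\,S\in J]+\mathbf E[U\tilde f(S);\,S\notin J].$$

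Condition on $S$ in the first term on the right. Outside $J$, both $|U\tilde f(S)|$ and $|h(S)-\bar h|$ are at most $\delta(S)$. This proves the lemma. □

**Lemma 5.** *For each $k\in\{2,4,8,\dots\}$ there are $C_k$ and $\ell_k$, depending on $k$ only, such that for $\ell\ge\ell_k$ every symmetric polynomial $F$ of degree at most three satisfies*

$$\|F-\mathbf EF\|_k^2\le C_k\|\Gamma(F)\|_{k/2}.$$

*Proof of Lemma 5.* Fix $d$. By (7) and (8), for large $\ell$ the operator $\mathcal L$ is self-adjoint on the symmetric polynomials of degree at most $d$. Modulo terms of lower degree,

$$\mathcal Ls_j\equiv j\Big[(1-(j-1)\theta)s_j-\theta\sum_{i=1}^{j-1}s_is_{j-i}\Big],\qquad\Gamma(s_i,s_j)\equiv ij\,\theta\,s_{i+j}.$$

Moreover $\mathcal L(FG)=F\mathcal LG+G\mathcal LF-4\Gamma(F,G)$. So on formal products of power sums of total degree $j$, the top-degree part of $\mathcal L$ acts by a matrix $j\,\mathrm{Id}+\theta M_j$, where $M_j$ depends on $j$ only.

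These products span the homogeneous symmetric polynomials of degree $j$, and passing to a quotient creates no new eigenvalues. Hence an eigenfunction of exact degree $j\ge1$ has eigenvalue at least $j-|\theta|\,\|M_j\|$. This is at least $1/2$ once $\ell$ is large in terms of $d$. By (8),

$$\operatorname{Var}G\le4\,\mathbf E\,\Gamma(G)\quad\text{for symmetric polynomials $G$ of degree at most }d.$$

This proves the case $k=2$. Now let $\mathbf EF=0$ and take $G=F^j$. Hölder's inequality gives

$$\|F\|_{2j}^{2j}\le\|F\|_j^{2j}+4j^2\|F\|_{2j}^{2j-2}\|\Gamma(F)\|_j .$$

Thus $\|F\|_{2j}^2\le\|F\|_j^2+4j^2\|\Gamma(F)\|_j$, and induction finishes the proof. □

**Lemma 6.** *Under R, for $2\le q\le p$, one has $\max_i|y_i-p|\prec\sigma$.*

*Proof of Lemma 6.* We use two known facts about $M\sim W_q(j,I_q)$ with $j\ge q$. Matrix norms are spectral norms.

- For $t>0$, with probability at least $1-2e^{-t^2/2}$, every eigenvalue $x$ of $M$ satisfies $|\sqrt x-\sqrt j|\le\sqrt q+t$ ([17], Theorem II.13).
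- If $q\ge 2$, $j-q\ge4$ and $t\ge1$, then $\mathbf P\big(\|M^{-1}\|^{1/2}\ge et\sqrt j/(j-q+1)\big)\le t^{-(j-q+1)}$ ([18], Proposition 10.4, based on [19]).

Hence $\|M-jI_q\|\prec\sqrt{jq}$. If $j-q\ge\ell/2$, then also $\|M^{-1}\|\prec j/\ell^2$.

In the LH case with $q>\ell$ we have $m\le3q$. So $0\le y_i\le\ell\|W^{-1}\|\|B\|\prec pq/\ell$. Since $p\le pq/\ell\le C\sigma$, the claim follows.

In the other cases put $(M,j)=(W,m)$ for LH and $(M,j)=(B+W,\ell)$ for BNP. Then $j\le3\ell$, $j-q\ge\ell/2$ and $|j-\ell|\le q+1$. The numbers $y_i-p$ are the eigenvalues of $M^{-1/2}(\ell B-pM)M^{-1/2}$. Therefore

$$\max_i|y_i-p|\le\|M^{-1}\|\big(\ell\|B-pI_q\|+p\|M-jI_q\|+p(q+1)\big)\prec\sqrt{pq}+p\sqrt{q/\ell}+pq/\ell .$$

By Lemma 3(b), the last expression is at most $C\sigma$. □

**Lemma 7.** *If $\mu\ge4$, then $\|1/S\|_{4/3}\le6/\mu$.*

*Proof of Lemma 7.* Let $k=4/3$, $t>0$ and $z=\mathbf E(S+t)^{-k}$. Apply (12) to $f(x)=(x+t)^{-k}$ and use $Y\le S+|\theta|S^2$. This gives

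$$(\mu-2k)z\le(1+2k|\theta|)\,\mathbf E(S+t)^{1-k}\le2z^{1-1/k}.$$

So $z^{1/k}\le2/(\mu-8/3)\le6/\mu$. Now let $t\downarrow0$. □

## 4. Proofs of theorems

We begin with Theorem 3 and work back to Theorem 1.

*Proof of Theorem 3.* Write $\tau'=\tau'(S)$ and put

$$\zeta_i=\partial_iR=1+2\theta y_i-\tau',\qquad K=\Gamma(S,R)=\sum_iw_i\zeta_i,\qquad K_0=K-2cR .$$

*Step 1: an exact identity.* We have $\partial_iK=(\zeta_i+\tau')\zeta_i+2\theta w_i-2\gamma Y$. Substitute $4\theta w_i=(\zeta_i+\tau')^2-1$, $Y=\tau(S)+R$ and $\tau'^2-4\gamma\tau(S)=\alpha^2$. The result is

$$\partial_iK=\tfrac32\zeta_i^2+2\tau'\zeta_i+\tfrac12(\alpha^2-1)-2\gamma R.\tag{16}$$

For a bounded Lipschitz function $f=f(S)$, (8) gives

$$\mathbf E[fY\mathcal LR]=2\mathbf E[f\,\Gamma(R,Y)+f'YK],\qquad\mathbf E[fKU]=2\mathbf E[f\,\Gamma(S,K)+f'YK].$$

On subtracting, the terms with $f'$ cancel. Therefore

$$\mathbf E[\Theta\mid S]=0,\qquad\text{where }\ \Theta=Y\mathcal LR-UK+2\Gamma(S,K)-2\Gamma(R,Y).\tag{17}$$

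Since $\partial_iY=\zeta_i+\tau'$, we have $\Gamma(R,Y)=\Gamma(R)+\tau'K$. Using also (13) and (16), we obtain

$$\Theta=Y\big(2(1-\theta)R-\omega H+\alpha^2-1\big)+(2\tau'-U)K+\Gamma(R).\tag{18}$$

Now insert $K=2cR+K_0$ and $Y=g+cU+D$. The terms in $cUR$ cancel, and $\Theta=2g_1R+\Xi$ with

$$\Xi=R\big\{2D-2\theta Y+4c(\tau'-c)\big\}+Y(\alpha^2-1-\omega H)+(2\tau'-U)K_0+\Gamma(R).\tag{19}$$

*Step 2: proof of (4).* We have

$$\partial_iY-c=2\theta(y_i-p)-2\theta q(1+2\theta p)+(b-c).$$

Here $|b-c|\le C|\theta c|$ and $q(1+2p/\ell)\le C\sigma$. By Lemmas 3 and 6,

$$\max_i|\partial_iY-c|\prec|\theta|\sigma,\qquad\max_i|\partial_iY|\prec\sigma .$$

For every $F$ we have $\Gamma(F)\le Y\max_i(\partial_iF)^2$. So Lemma 5 gives $\|Y-g\|_k\le C_k\sigma\|Y\|_k^{1/2}$, whence $Y\prec\sigma^2$. Using Lemma 5 again, we obtain the following rule for centred symmetric polynomials $F$ of degree at most three:

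$$\max_i|\partial_iF|\prec a\quad\Longrightarrow\quad F\prec\sigma a.\tag{20}$$

By (20), $U\prec\sigma$. Hence $H\prec\sigma^2$, and by (13),

$$\tau'-c=\gamma(2U-4c)\prec|\theta|\sigma .$$

It follows that $\max_i|\zeta_i|\prec|\theta|\sigma$, and therefore

$$R\prec|\theta|\sigma^2,\qquad D=R+\gamma H\prec|\theta|\sigma^2,\qquad\Gamma(R)\prec\theta^2\sigma^4 .$$

The cubic polynomial $K_0$ is centred, since $2\mathbf EK=\mathbf E[UR]=0$. By (16) and Lemma 3(b),

$$\max_i|\partial_iK_0|=\max_i\Big|\tfrac32\zeta_i^2+2(\tau'-c)\zeta_i+\tfrac12(\alpha^2-1)-2\gamma R\Big|\prec\theta^2\sigma^2 .$$

So $K_0\prec\theta^2\sigma^3$ by (20). Each of the four terms in (19) is now $\prec\theta^2\sigma^4$. By (17), $2g_1\mathbf E[R\mid S]=-\mathbf E[\Xi\mid S]$. Since $2g_1\ge\sigma^2$, this proves (4).

*Step 3: proof of (5).* Let $\Delta=\mathbf E[RU^2]=\mathbf E[RH]$. By (4), $\Delta=O(\theta^2\sigma^4)$. In this step $\approx$ denotes equality up to $O(|\theta|^3\sigma^4)$.

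By (9) and (13), the two sides of $\mathbf E[R\mathcal LH]=\mathbf E[H\mathcal LR]$ are $\approx2\Delta-4\mathbf ER^2$ and $\approx2\Delta-\omega\mathbf EH^2$. Hence, by (10),

$$4\mathbf ER^2\approx\omega\mathbf EH^2\approx8\omega gg_1 .$$

Next,

$$\mathbf E[YR]=\mathbf ER^2+\gamma\Delta\approx\mathbf ER^2,\qquad\omega\mathbf E[YH]=\omega\mathbf E[DH]\approx0,$$

$$\mathbf E\Gamma(R)=\tfrac12\mathbf E[R\mathcal LR]\approx\mathbf ER^2,\qquad\mathbf E[UK]=\tfrac14\mathbf E[H\mathcal LR]\approx\tfrac12\Delta-\mathbf ER^2 .$$

Also $\mathbf EK=0$, and $2\tau'-U$ equals a constant minus $(1-4\gamma)U$. Taking expectations in (18), we obtain $0\approx4\mathbf ER^2-(1-\alpha^2)g-\Delta/2$. Since $1-\alpha^2=\omega A(2-\omega A)$, this gives

$$\Delta\approx2\omega g\,(8g_1-2A+\omega A^2)\approx2\omega g\Lambda,\qquad\Lambda=8v+16b^2-2\mu-4+\omega A^2 .$$

As $\omega\asymp\theta^2$, it remains to show that $\Lambda\ge\sigma^2/C$ for large $\ell$. In the LH case $v\ge\mu$ and $b\ge1$, so $\Lambda\ge6v$. In the BNP case $\sigma^2\asymp\mu$, and there are two possibilities.

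- If $q\le\ell/4$, then $v\ge3\mu/8$, so $\Lambda\ge\mu+16b^2-4$. This is at least $\mu/2$, because for large $\ell$ either $\mu\ge8$ or $b\ge1/2$.
- If $q>\ell/4$, then $v\ge\mu/4$ and $\theta^2\mu\ge1/16$. So $\Lambda\ge\omega A^2-4\ge\mu/C$ for large $\ell$.

Theorem 3 is proved. □

*Proof of Theorem 2.* If $q=1$, then $\alpha=1$ and $\gamma=\theta$, and the densities (3) and (6) coincide. Let $q\ge2$ and put $\psi=\mathbf E[R\mid S]$. We may assume that $\ell$ exceeds any given absolute constant, since for bounded $\ell$ the upper bound is trivial. Recall from the proof of Theorem 3 that $\hat S\prec1$.

*Upper bound when $\mu>\ell/8$.* Here $p_*q_*\ge\ell/8$, so $|\kappa|\le C\ell^{-1/2}$. By (14), there is an absolute $\eta>0$ such that $\tau\ge g/2$ on $J=\{x:|x-\mu|\le\eta\sigma\sqrt\ell\}$. Lemma 4 and (4) give

$$d_{TV}(S,\mathcal P_\tau)\le\frac{2\|\psi\|_1}{g}+\frac{2\,\mathbf E\hat S^4}{\eta^4\ell^2}\le\frac C{\ell^2}.$$

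*Upper bound when $\mu\le\ell/8$.* By Lemma 3(b), $\sigma^2\le C\mu$ and $\alpha\ge1/2$. Thus $\tau(x)\ge x/4$ on $(0,\ell/4]$. Apply Lemma 4 with $x_+=\ell/4$ and let $x_-\downarrow0$. By (4) and Lemma 7,

$$d_{TV}(S,\mathcal P_\tau)\le4\|\psi\|_4\|1/S\|_{4/3}+2\,\mathbf E(8U/\ell)^4\le\frac{C}{\ell^2}+\frac{C\mu^2}{\ell^4}\le\frac{C}{\ell^2}.$$

*Lower bound.* Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $a\ge1$ and $u=(x-\mu)/\sigma$, put

$$F(u)=\chi(u/a)\Big(\frac{u^3}3-\frac{\kappa u^2}2-u\Big),\qquad h(x)=\tau_0(u)F'(u)-uF(u).$$

Since $\kappa$ and $\gamma$ are bounded, $\sup|h|$ is bounded in terms of $a$ only. By (15), $\int h\,d\mathcal P_\tau=0$. By (12), $\mathbf Eh(S)=-2\sigma^{-2}\mathbf E[\psi F'(\hat S)]$.

The difference $F'(\hat S)-H/\sigma^2$ vanishes for $|\hat S|\le a$, and its modulus is always at most $C\hat S^4/a^2$. Hence, by (4),

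$$|\mathbf Eh(S)|\ge2\sigma^{-4}\mathbf E[RH]-C\theta^2/a^2 .$$

By (5), a large absolute $a$ makes the right side at least $\theta^2/C$. Since $|\mathbf Eh(S)|\le2\sup|h|\cdot d_{TV}(S,\mathcal P_\tau)$, Theorem 2 is proved. □

*Proof of Corollary 2.* Recall that $|\kappa|\le C\varepsilon$ and $|\gamma|\le C\varepsilon^2$, so we may assume that $\varepsilon$ is small. By Theorem 2 it suffices to expand the density $\rho_0$ of the standardized law $\mathcal P_\tau$.

By (15), $(\tau_0\rho_0)'=-u\rho_0$. This gives the recursion $\int u^{j+1}\rho_0=j\int u^{j-1}\tau_0\rho_0$ for $1\le j\le11$, so the twelfth moment of $\rho_0$ is bounded. Hence $\rho_0$ has mass $O(\varepsilon^3)$ outside $|u|\le\varepsilon^{-1/4}$. Inside this interval,

$$(\ln\rho_0)'=-\frac{u+\tau_0'}{\tau_0}=-u+\frac\kappa2He_2-\frac{\kappa^2}4(u^3-u)+2\gamma He_3+O\big(\varepsilon^3(1+u^4)\big).$$

Integrate and exponentiate, using

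$$He_3^2=He_6+9He_4+18He_2+6,\qquad u^4-2u^2=He_4+4He_2+1 .$$

We find that, for some number $z>0$,

$$\rho_0=z\phi\Big[1+\frac\kappa6He_3+\Big(\frac{\kappa^2}{16}+\frac\gamma2\Big)He_4+\frac{\kappa^2}{72}He_6+O\big(\varepsilon^3(1+|u|^9)\big)\Big].$$

Integrating over the interval shows that $z=1+O(\varepsilon^3)$, and the first assertion follows. The second follows from $\ell^{-2}\le\varepsilon^2$ and $\sup|\phi He_2|=1/\sqrt{2\pi}$. □

*Proof of Theorem 1.* Apply Lemma 4 with $\tau\equiv g$ and let $x_\pm\to\pm\infty$. This gives $d_{TV}(\hat S,N(0,1))\le\|Y-g\|_2/g$.

Put $k=|\kappa|/2$, so that $k^2=2c^2/g$. We may assume $k\le1$. Since $|\theta|\le1/12$, (10) gives $\mathbf ED^2\le16\theta^2gg_1$. Therefore

$$\frac{\|Y-g\|_2^2}{g^2}=\frac{2gc^2+\mathbf ED^2}{g^2}\le k^2+16\theta^2(1+k^2)\le(k+4|\theta|)^2 .$$

The bounds in terms of $\varepsilon$ follow from Lemma 3(a). □

*Proof of Corollary 1.* Here $p$ and $q$ have their original meaning and need not be ordered. We use the elementary bounds

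$$d_{TV}\big(N(0,s^2),N(0,1)\big)\le1-\min(s^2,s^{-2}),\qquad d_{TV}\big(N(\xi,s^2),N(0,s^2)\big)\le\frac{|\xi|}{s\sqrt{2\pi}} .$$

In the LH case, $\ell=m-q-1\ge\max(12,q,m/2)$. So $14\varepsilon\le20/\sqrt{q\min(p,m)}$. The normalized statistic equals $s\hat S+\xi$, where

$$\xi=\frac{q+1}{\ell}\sqrt{\frac{pq}{2(1+r)}}\le(q+1)\sqrt{\frac{2q}m},\qquad s^2=\frac{m^2}{\ell^2}\cdot\frac{(1+p/\ell)(1+q/\ell)}{(1+p/m)(1-\theta-2\theta^2)} .$$

Here $1\ge s^{-2}\ge(\ell/m)^4(1-4/m)\ge1-4(q+2)/m$.

In the BNP case, $\ell=m+p$, $p_*=\min(p,m)$ and $q_*=q$. The normalized statistic equals $s\hat S$, where

$$s^2=\frac{1-q/\ell}{1+1/\ell-2/\ell^2}\in\Big[1-\frac{q+1}\ell,\ 1\Big].$$

In both cases Theorem 1 and the triangle inequality complete the proof. □
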